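# Shaping Large Populations Without Knowing Their Rewards: An Exact Criterion for Entropy-Regularized Mean-Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reference policy of an entropy-regularized mean-field game has been proposed as a way for a coordinator to direct agents whose rewards it does not know. We determine exactly which population distributions can be imposed in this way. The coordinator knows the dynamics and a bound on the rewards, and it revises the reference policy as it watches the population. The agents are selfish and foresee its revisions. We prove that a target can be enforced, for all rewards and in all equilibria, if and only if it is stationary under some deterministic decision rule. The criterion is the same at every temperature and needs no contraction, monotonicity or potential structure. When it holds, an explicit feedback law gives exponential convergence within a single play of the game, uniformly in the horizon. For targets of full support, imposing the target behavior to accuracy $\epsilon$ takes reference probabilities as small as order $\epsilon^g$, where $g$ is a return time of the dynamics. Knowing the rewards does not improve this exponent. We also give a horizon-uniform guarantee for $N$ agents and an application to resource allocation under quotas.

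## I. Introduction

Mean-field games [2], [3] describe selfish agents that are too numerous to be modeled one by one. On finite spaces, it is common to charge each agent for the relative entropy between its policy and a reference policy. If the inverse temperature $\beta$ is small, the equilibrium is unique and can be computed by iteration [4]–[6].

Guan, Zhou, Pakniyat and Tsiotras [1] proposed a second use of the reference policy: a coordinator with no access to the rewards can choose it to shape the population. They supported the proposal with a numerical example. Their theorems give uniqueness for small $\beta$ and an approximate Nash property, but do not say which behaviors the coordinator can obtain.

That question faces three obstacles. First, for general $\beta$ there may be many equilibria, and the coordinator does not choose among them. Second, agents look ahead, so their policy can differ from the reference by an unknown factor that is exponential in the horizon. Third, agents anticipate any feedback, so a correction can cause the very deviation that triggers it.

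The closest results on steering under unknown rewards use payments and repeated play. Li et al. [7] learn tolls that enforce constraints, on average over many plays, in congestion games with a strongly convex potential. Widmer, Huang and He [8] steer no-regret agents over many episodes, using samples of the rewards and a reward class of bounded eluder dimension. Stabilization within one run is known for swarms that obey their commands [9], [10]. We know of no earlier result that achieves it for forward-looking agents with unknown rewards, or that identifies the targets for which it is possible.

*Contributions:* Theorem 1 characterizes the enforceable targets. Theorem 2 gives a feedback law that enforces each of them in every equilibrium, without payments or reward observations. Theorem 3 shows that, for targets of full support, the strength of its reference policies is optimal up to a constant factor, even among coordinators who know the rewards. Theorem 4 treats finite populations. Theorem 5 resolves the scenario that motivates [1], in which the coordinator sets quotas and the unknown rewards decide the rest of the allocation.

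Several ingredients come from elsewhere. The impossibility proof treats agents as a Santha–Vazirani source [11]. The law uses a ratio correction of the kind familiar from logit demand inversion [12]. Excluding unwanted equilibria through a rule that responds to private behavior or expectations is an idea from monetary policy [13], [14]. The main new step is Proposition 1, a backward Lyapunov argument that controls the agents' foresight in all equilibria at once.

## II. Problem Formulation

*a) Dynamics:* The state space $\mathcal S$ and action space $\mathcal A$ are finite, with $|\mathcal A|\ge2$. Action $a$ has transition matrix $\mathcal T_a$. State-dependent action sets are covered by repeating actions. A *decision rule* is a map $d:\mathcal S\to\mathcal A$, and $\mathcal T_d$ is its transition matrix. Over a horizon $H$, a Markov policy $\pi$ and an initial distribution $\mu_0$ generate the flows

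$$\zeta_t(s,a)=\mu_t(s)\pi_t(a|s),\qquad \mu_{t+1}=\sum_{s,a}\zeta_t(s,a)\,\mathcal T_a(s,\cdot).\tag{1}$$

**Assumption 1.** For some $t_0\ge1$, all entries of $\bar{\mathcal T}^{t_0}$ are positive, where $\bar{\mathcal T}=|\mathcal A|^{-1}\sum_a\mathcal T_a$.

This assumption holds throughout. It implies that $\zeta_t>0$ for $t\ge t_0$ under any positive policy.

*b) Rewards:* The rewards have *level $b$* if $0\le\beta\mathcal R_t(s,a,\mu)\le b$ for all arguments. The rewards of [1] have level $2\beta\mathcal R_{\max}$ after adding a constant. We impose no smallness condition on $b$.

*c) Feedback laws:* A *law* $F$ issues positive reference policies

$$\rho_t=F_t(\zeta_0,\dots,\zeta_{t-1},\mu_t),$$

and is continuous on histories generated by positive policies. It may depend on the dynamics, the target and $b$, but not on the rewards.

*d) Equilibria:* Given $\mu$ and $\rho$, an agent maximizes

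$$\mathbb E\sum_{t=0}^H\Big[\mathcal R_t(s_t,a_t,\mu_t)-\frac1\beta\log\frac{\pi_t(a_t|s_t)}{\rho_t(a_t|s_t)}\Big].$$

Put $r_t=\beta\mathcal R_t(\cdot,\cdot,\mu_t)$ and $V_{H+1}=0$. The optimal policy is given by the usual soft Bellman recursion [1], [4]:

$$Q_t(s,a)=r_t(s,a)+\mathcal T_aV_{t+1}(s),\qquad e^{V_t(s)}=\sum_a\rho_t(a|s)e^{Q_t(s,a)},\qquad \pi_t=\rho_te^{Q_t-V_t}.\tag{2}$$

**Definition 1.** An *equilibrium under $F$* is a triple $(\pi,\mu,\rho)$ that satisfies (1) and (2), with $\rho$ issued by $F$.

**Lemma 1.** *If the rewards are continuous in $\mu$, every law has an equilibrium.*

*Proof.* See the appendix. ∎

**Definition 2.** Let $\mathrm{err}_t(F)$ be the supremum of $\mathrm d_{\rm TV}(\mu_t,\nu)$ over all horizons $H\ge t$, initial distributions, rewards of level $b$ and equilibria under $F$. The target $\nu$ is *enforceable at level $b$* if $\mathrm{err}_t(F)\to0$ for some law $F$.

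A reference fixed in advance does not suffice. Take two states with free deterministic moves, a common starting state, and a terminal reward $r_H=b$ at one of the two states. By (2), $\mu_H$ is proportional to $e^{r_H}$ times the terminal distribution under $\rho$. For one of the two placements of the reward, its distance from $(\frac12,\frac12)$ is at least $\frac12\tanh(b/2)$, whatever $\rho$ and $H$ are.

## III. Enforceable Distributions

Unknown rewards can bias every randomized command without giving advance warning. Let $\vartheta=(e^b-1)/(e^b+|\mathcal A|-1)$.

**Lemma 2.** *Fix a law and generate a path forward in time as follows. At time $t$, let $\hat d_t(s)$ be a most likely action under the issued $\rho_t(\cdot|s)$. Choose $\vartheta_t\in\{0,\vartheta\}$ and set*

$$\pi_t(a|s)=(1-\vartheta_t)\rho_t(a|s)+\vartheta_t\mathbf 1\{a=\hat d_t(s)\}.$$

*This path is an equilibrium for some population-independent rewards of level $b$.*

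*Proof.* Take $r_t=\log\big(\pi_t/((1-\vartheta_t)\rho_t)\big)$. Since $\rho_t(\hat d_t(s)|s)\ge1/|\mathcal A|$,

$$0\le r_t\le\log\big(1+|\mathcal A|\vartheta/(1-\vartheta)\big)=b.$$

By backward induction, each $V_t$ in (2) is constant in $s$. The optimal policy is therefore proportional to $\rho_te^{r_t}$, so it equals $\pi_t$. ∎

**Theorem 1.** *For a distribution $\nu$ on $\mathcal S$, the following are equivalent.*

1. *$\nu$ is enforceable at some level $b>0$.*
2. *At every level $b$, there are a law $F$ and a constant $C$ with $\mathrm{err}_t(F)\le Ce^{-t/C}$.*
3. *$\nu\mathcal T_d=\nu$ for some decision rule $d$.*

*Proof.* Clearly 2 implies 1. That 3 implies 2 is Theorem 2 below, with $\epsilon_t=2^{-t}$.

For the remaining implication, fix a law and a time $t<H$. Apply Lemma 2 twice: first with all $\vartheta_j=0$, and then with only $\vartheta_t$ nonzero. The resulting flows $\mu,\mu'$ agree up to time $t$, and

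$$\mu'_{t+1}=(1-\vartheta)\mu_{t+1}+\vartheta\mu_t\mathcal T_{\hat d_t}.$$

Therefore

$$\vartheta(\nu\mathcal T_{\hat d_t}-\nu)=(\mu'_{t+1}-\nu)-(1-\vartheta)(\mu_{t+1}-\nu)-\vartheta(\mu_t-\nu)\mathcal T_{\hat d_t}.$$

Taking norms gives, for every $t$,

$$\max\{\mathrm{err}_t(F),\mathrm{err}_{t+1}(F)\}\ge\frac\vartheta2\min_d\mathrm d_{\rm TV}(\nu\mathcal T_d,\nu).\tag{3}$$

There are finitely many decision rules, so 1 implies 3. ∎

Simply prescribing $d$ does not prove sufficiency. If $d$ means "stay," for example, it preserves every distribution and moves the population toward none. The coordinator has to split the population in exact proportions, using randomized commands that are all subject to bias.

## IV. A Reward-Blind Feedback Law

Fix $\nu$ and $d$ with $\nu\mathcal T_d=\nu$.

### A. Tracks and Return Times

The support $\mathcal S_0$ of $\nu$ is a union of recurrent classes of $\mathcal T_d$. Let $p_0$ be the least common multiple of their periods, and split them into their cyclic subclasses $S^1,\dots,S^n$. An agent that starts in $S^i$ and follows $d$ lies in a known subclass $S^i_t$ at time $t$. We call this sequence *track $i$*. Put

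$$\nu^i_t=\nu(\cdot\,|\,S^i_t),\qquad \underline\nu=\min_{i,t}\min_{s\in S^i_t}\nu^i_t(s).$$

Next choose decision rules $d_t$ that agree with $d$ on $\mathcal S_0$ and are periodic in $t$, with a period $p$ divisible by $p_0$. We require every string of $t_0$ such rules to occur, starting at every residue modulo $p_0$. Concatenating the strings with padding gives such a sequence. If $\nu$ has full support, take $d_t=d$ and $p=p_0$.

Write $P_t=\mathcal T_{d_t}$. Let $h^i_t(s)$ be the probability that an agent at $s$ at time $t$, following these rules, ends up on track $i$. For $a\ne d_t(s)$, define

$$q_{t,s,a}(j)=\mathcal T_ah^j_{t+1}(s).$$

The *moves* from track $i$ form the finite set $\mathcal Q_i=\{q_{t,s,a}:t\ge0,\ s\in S^i_t,\ a\ne d(s)\}$.

The simplest case is a graph with self-loops, a target of full support, and the rule "stay." Then $p=1$, the tracks are the nodes, and the moves are the edges.

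**Lemma 3.** *The objects above are $p$-periodic in $t$ and satisfy*

$$P_th^i_{t+1}=h^i_t,\qquad \sum_ih^i_t=1,\qquad \nu^i_tP_t=\nu^i_{t+1}.\tag{4}$$

*There are $C_0\ge1$ and $\theta\in(0,1)$ such that, for all $s,t$ and $k\ge0$,*

$$\Big\|(P_t\cdots P_{t+k-1})(s,\cdot)-\sum_ih^i_t(s)\nu^i_{t+k}\Big\|_1\le C_0\theta^k.\tag{5}$$

*The graph with an edge $i\to j$ whenever $q(j)>0$ for some $q\in\mathcal Q_i$ is strongly connected.*

*Proof.* See the appendix. ∎

Let $D(i,w)$ be the least expected number of moves needed to get from track $i$ to track $w$. It is finite, $D(w,w)=0$, and

$$D(i,w)=1+\min_{q\in\mathcal Q_i}q\cdot D(\cdot,w)\qquad(i\ne w).$$

Telescoping along an optimal route shows that, for $v\in\mathbb R^n$,

$$v(i)-q\cdot v\le\Lambda\ \text{ for all } i,\ q\in\mathcal Q_i\quad\Longrightarrow\quad v(i)-v(w)\le\Lambda D(i,w)\ \text{ for all } i,w.\tag{6}$$

If $\nu$ has full support, define the worst return time

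$$g=1+\max_w\max_{q\in\mathcal Q_w}q\cdot D(\cdot,w).\tag{7}$$

Otherwise put $g=1+\max_{i,w}D(i,w)$.

Our Lyapunov function measures how far a vector of track values must be lowered before no move loses too much value. For $v\in\mathbb R^n$ and $\lambda\in[0,\infty)^n$, let

$$X_i(v,\lambda)=\max_{q\in\mathcal Q_i}\big(v(i)-q\cdot v-\lambda(i)\big)_+,\qquad X=\max_iX_i,$$

$$\Phi(v,\lambda)=\min\Big\{\sum_i\big(v(i)-f(i)\big):\ f\le v,\ X(f,\lambda)=0\Big\}.$$

**Lemma 4.** *There is $C_1\ge1$, depending only on the moves, such that:*

(a) $X\le\Phi\le C_1X$.

(b) $\Phi(v+e,\lambda')\le\Phi(v,\lambda)+C_1\big(2\|e\|_\infty+\|(\lambda-\lambda')_+\|_\infty\big)$.

(c) *If $0\le z(i)\le X_i(v,\lambda)$ for all $i$, then* $\Phi(v-z,\lambda)\le\Phi(v,\lambda)-\sum_iz(i)$.

*Proof.* See the appendix. ∎

### B. Construction of the Law

Choose tolerances $\epsilon_t\in(0,1]$ with $\epsilon_t/2\le\epsilon_{t+1}\le\epsilon_t$. We allow a slowly moving target $\bar\nu_t=\sum_i\alpha^i_t\nu^i_t$. The probability vectors $\alpha_t$ may depend continuously on the observed history, and they satisfy

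$$\alpha^i_t\ge\underline\alpha>0,\qquad\|\alpha_{t+1}-\alpha_t\|_1\le\epsilon_t.\tag{8}$$

The constant choice $\alpha^i_t=\nu(S^i)$ gives $\bar\nu_t=\nu$.

For $a\ne d_t(s)$, define the reference odds, the actual odds and the value gap:

$$o_t(s,a)=\frac{\rho_t(a|s)}{\rho_t(d_t(s)|s)},\qquad\omega_t(s,a)=\frac{\pi_t(a|s)}{\pi_t(d_t(s)|s)},\qquad G_t(s,a)=Q_t(s,d_t(s))-Q_t(s,a).$$

The odds $o_t$ determine $\rho_t$. The coordinator can read $\omega_t$ from $\zeta_t$ once $t\ge t_0$. By (2), $\omega_t=o_te^{-G_t}$.

The mass of track $i$, its excess, and the desired odds of deviating from it are

$$m^i_t=\mu_th^i_t,\qquad x^i_t=(m^i_t-\alpha^i_t)_+,\qquad u^i_t=\gamma(x^i_t+\epsilon_t).$$

Call $t$ *active* if $t\ge t_0+p$ and $p+1$ divides $t$. Other times are *passive*. The law is

$$o_t(s,a)=\begin{cases}\max\Big\{\eta_t,\ \min\Big\{e^\kappa,\ u^i_t\,\dfrac{o_{t-p}(s,a)}{\omega_{t-p}(s,a)}\Big\}\Big\},&t\text{ active and }s\in S^i_t,\\[3mm]\eta_t,&\text{otherwise.}\end{cases}\tag{9}$$

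Thus the coordinator measures how the agents distorted an earlier command, compensates for that distortion, and clips the result.

To specify the constants, let $B=1+b+\log|\mathcal A|$, $\bar C=C_0/(1-\theta)$ and $J=t_0+p+p(p+1)$. Any $J$ consecutive times contain an active time in each residue class modulo $p$. Define, in this order,

$$\kappa=\frac{5C_1JB}{\underline\nu},\qquad E=(4\bar C+3p+1)\kappa,\qquad\log M=C_1(2E+10\kappa J),$$

$$\gamma=\frac{\underline\alpha\,\underline\nu}{16|\mathcal A|\bar CM},\qquad\Lambda_t=\log\frac M{\gamma\epsilon_t},\qquad\eta_t=e^{-g\Lambda_{t+p}}.$$

We will use $\gamma\epsilon_t\le u^i_t\le2\gamma$, $\ |\mathcal A|M\gamma\le\frac1{16}$, and $M\ge e^{2E+2\kappa}$.

### C. Convergence Analysis

The central result says that the agents deviate at the desired rates, up to a factor that does not depend on the horizon or the tolerances.

**Proposition 1.** *For rewards of level $b$, every equilibrium under (9) satisfies*

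$$\begin{aligned}u^i_t/M\le\omega_t(s,a)&\le Mu^i_t&&\text{if }t\text{ is active and }s\in S^i_t,\\ \omega_t(s,a)&\le\gamma\epsilon_t&&\text{otherwise.}\end{aligned}\tag{10}$$

*Proof.* Put

$$\tau_t(s)=\log\Big(1+\sum_{a\ne d_t(s)}o_t(s,a)\Big),\qquad\ell_t(s)=\log\Big(1+\sum_{a\ne d_t(s)}\omega_t(s,a)\Big).$$

Evaluating (2) at the action $d_t(s)$ gives

$$V_t=P_tV_{t+1}+y_t,\qquad y_t(s)=r_t(s,d_t(s))-\tau_t(s)+\ell_t(s).\tag{11}$$

So $\tau_t\in[0,2\kappa]$ acts as a toll. Call $t$ *quiet* if $\ell_t\le1$. We always have $y_t\ge-2\kappa$, and $|y_t|\le2\kappa$ at quiet times.

Extend $\mu$ to time $H+1$ by (1), and put $\alpha_{H+1}=\alpha_H$. Define

$$v_t(i)=\nu^i_tV_t,\qquad\lambda_t(i)=\log(1/u^i_t)-E-2\kappa\ge0,\qquad\Phi_t=\Phi(v_t,\lambda_t).$$

Then $\Phi_{H+1}=0$, and (4) gives $v_t(i)=v_{t+1}(i)+\nu^i_ty_t$. Also let

$$\Gamma_j(s,a;v)=\big(h_j(s)-q_{j,s,a}\big)\cdot v,\qquad z_t(i)=\nu^i_t\big(\tau_t\mathbf 1\{\tau_t>\log|\mathcal A|\}\big).$$

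For $s\in S^i_j$, we have $\Gamma_j(s,a;v)=v(i)-q_{j,s,a}\cdot v$.

We prove the following by backward induction on $t\le H$.

- **(I1)** Time $t$ is quiet, and the upper bounds in (10) hold.
- **(I2)** $|G_t-\Gamma_t(\cdot;v_{t+1})|\le E$. If $t$ is active, then also $|G_{t-p}-\Gamma_t(\cdot;v_{t+1})|\le E$.
- **(I3)** $\lambda_{t+1}\le\lambda_t+3$.
- **(I4)** $\Phi_t\le\Phi_{t+1}+5C_1B-\sum_iz_t(i)$.
- **(I5)** $\Phi_t\le\log M$.

Assume these statements at all later times. In Steps 1–4, write $v=v_{t+1}$, $\Gamma_j=\Gamma_j(\cdot;v)$ and $\bar V_j=\sum_ih^i_jv(i)$. Note that $\bar V_j=P_j\bar V_{j+1}$ and $\Gamma_j(s,a)=(P_j-\mathcal T_a)\bar V_{j+1}(s)$.

*Step 1: the floor is harmless.* Unroll (11) from time $t+1$ and apply (5). All later times are quiet, so

$$\|V_{t+1}-\bar V_{t+1}\|_\infty\le2\kappa\bar C.\tag{12}$$

Hence $|G_t-\Gamma_t|\le b+4\kappa\bar C\le E$.

Since $\Phi_{t+1}\le\log M$, Lemma 4(a) gives $v(i)-q\cdot v\le\Lambda_{t+1}$ for all $i$ and $q\in\mathcal Q_i$. By (6) and the definition of $g$, it follows that $-\Gamma_j\le(g-1)\Lambda_{t+1}$ for every $j$. Consequently

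$$\eta_je^{-\Gamma_j}\le\gamma\epsilon_t/M\quad\text{for }j>t-p,\qquad\eta_te^{-G_t}\le\gamma\epsilon_t.\tag{13}$$

This proves the second line of (10). It also proves (I1) and (I2) if $t$ is passive.

*Step 2: a large deviation cannot be self-fulfilling.* Let $t$ be active and put $L=\max_s\ell_t(s)$, which we have not yet bounded. By (11) and (12),

$$-2\kappa\bar C-2\kappa\le V_t-\bar V_t\le2\kappa\bar C+b+L.$$

We carry these bounds back through the passive times $j=t-1,\dots,t-p+1$. Since $y_j\ge-2\kappa$, the lower bound falls by at most $2\kappa$ per step. For the upper bound, suppose $V_{j+1}\le\bar V_{j+1}+c$. Then (2) and (13) give

$$V_j(s)\le\bar V_j(s)+c+b+\log\Big(1+\sum_{a\ne d_j(s)}\eta_je^{-\Gamma_j(s,a)}\Big)\le\bar V_j(s)+c+\kappa.$$

Thus $V_{t-p+1}-\bar V_{t-p+1}$ takes values in an interval of length $(4\bar C+3p)\kappa+L$. Since $\Gamma_{t-p}=\Gamma_t$ and $b+1\le\kappa$,

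$$|G_{t-p}-\Gamma_t|\le E-1+L.\tag{14}$$

The ratio in (9) equals $e^{G_{t-p}}$. Using (13) for the floor, we obtain

$$\omega_t(s,a)\le\max\{\gamma\epsilon_t,\ u^i_te^{G_{t-p}(s,a)-G_t(s,a)}\}\le u^i_te^{2E-1+L}\qquad(s\in S^i_t).\tag{15}$$

Together with the bound outside $\mathcal S_0$, this yields

$$e^L-1\le2|\mathcal A|\gamma e^{2E}e^L\le\tfrac12e^L.$$

So $L\le\log2$. Now (14) and (15) give (I2) and (I1).

*Step 3: the desired odds cannot fall quickly.* By (1) and (4),

$$m_{t+1}=m_t+\sum_s\sum_{a\ne d_t(s)}\zeta_t(s,a)\big(q_{t,s,a}-h_t(s)\big).\tag{16}$$

If $h^i_t(s)>0$, then $s\in S^i_t$ or $s\notin\mathcal S_0$. In both cases $\omega_t(s,a)\le Mu^i_t$. Track $i$ therefore loses mass at most $|\mathcal A|Mu^i_t\le\frac12(x^i_t+\epsilon_t)$. With (8),

$$x^i_{t+1}+\epsilon_t\ge\max\big\{\epsilon_t,\ \tfrac12(x^i_t+\epsilon_t)-\epsilon_t\big\}\ge\tfrac14(x^i_t+\epsilon_t).$$

Since $\epsilon_{t+1}\ge\epsilon_t/2$, we get $u^i_{t+1}\ge u^i_t/8$. This gives (I3).

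*Step 4: every large toll lowers $\Phi$.* Suppose $z_t(i)>0$. Then $o_t(s,a)>1$ for some $s\in S^i_t$ and some $a$. So $t$ is active and $G_{t-p}(s,a)>\log(1/u^i_t)$. By (I2),

$$X_i(v,\lambda_t)\ge2\kappa\ge z_t(i).$$

Moreover, $v_t=v-z_t+e$ with $\|e\|_\infty\le B$. Apply Lemma 4(b) to replace $\lambda_{t+1}$ by $\lambda_t$, then (c) to subtract $z_t$, then (b) to add $e$. The result is

$$\Phi_t\le\Phi_{t+1}+3C_1-\sum_iz_t(i)+2C_1B,$$

which implies (I4).

*Step 5: a large $\Phi$ triggers a large toll.* If $t+J>H+1$, summing (I4) gives $\Phi_t\le5C_1BJ\le\log M$.

Otherwise, suppose $\Phi_t>\log M$. By Lemma 4(a), there are $i$ and $q\in\mathcal Q_i$ with

$$v_t(i)-q\cdot v_t-\lambda_t(i)>2E+10\kappa J.$$

Choose an active time $j\in[t,t+J)$ at which $q=q_{j,s,a}$ for some $s\in S^i_j$. By (I1) and (I3), $\|v_{j+1}-v_t\|_\infty\le2\kappa J$ and $\lambda_j\le\lambda_t+3J$. Hence

$$\Gamma_j(s,a;v_{j+1})\ge\lambda_j(i)+2E+3\kappa.$$

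By (I2), $G_{j-p}(s,a)\ge\log(1/u^i_j)+\kappa$. The law therefore saturates at $o_j(s,a)=e^\kappa$, and

$$z_j(i)\ge\underline\nu\kappa=5C_1BJ.$$

Summing (I4) over $[t,t+J)$ gives $\Phi_t\le\Phi_{t+J}\le\log M$, a contradiction. This proves (I5) and completes the induction.

*The lower bound.* Let $t$ be active and $s\in S^i_t$. By (I2), (I3) and $\Phi_{t+1}\le\log M$,

$$G_t(s,a)\le\lambda_{t+1}(i)+\log M+E\le\log(M/u^i_t).$$

Thus $\omega_t\ge\min\{e^{\kappa-G_t},\ u^i_te^{-2E}\}\ge u^i_t/M$. ∎

What remains is a forward estimate that no longer involves the agents' optimization. Let

$$\delta_t=\sum_s\sum_{a\ne d_t(s)}\zeta_t(s,a)$$

be the fraction of agents that do not follow $d_t$. Below, $O(\cdot)$ hides constants that depend only on $\mathcal T$, $\nu$, the rules $d_t$ and $\underline\alpha$.

**Lemma 5.** *There is $C=e^{O(1+b)}$ such that every flow satisfying (10) obeys*

$$\mathrm d_{\rm TV}(\mu_t,\bar\nu_t)+\delta_t\le C\big(e^{-t/C}+\epsilon_{\lfloor t/2\rfloor}\big),\qquad t\le H.\tag{17}$$

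*Proof.* See the appendix. ∎

**Theorem 2.** *There is $C=e^{O(1+b)}$ with the following properties. The law (9) always issues $\rho_t(a|s)\ge\epsilon_t^g/C$. For every horizon, every initial distribution and all rewards of level $b$, every equilibrium satisfies (17).*

*Proof.* By (9), $\rho_t\ge\eta_t/(|\mathcal A|e^\kappa)$, and $\eta_t\ge(2^{-p}\gamma\epsilon_t/M)^g$. The numbers $e^\kappa$, $M$ and $1/\gamma$ are all $e^{O(1+b)}$. The second claim follows from Proposition 1 and Lemma 5. ∎

The exponential dependence on $b$ is necessary. Take deterministic dynamics and a common starting state, and apply Lemma 2 with $\vartheta_t\equiv\vartheta$. Some state then holds mass at least $\vartheta^t\ge1-t|\mathcal A|e^{-b}$ at time $t$. Splitting the population therefore takes time of order at least $e^b/|\mathcal A|$.

The odds need not be measured accurately. Errors of a factor $e^{\pm c}$ in $\omega_{t-p}$ change $\rho_t$ by at most a factor $e^{\pm2c}$. In (2), this factor can be moved into $r_t$. The law designed for level $b+4c$ therefore tolerates such errors.

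### D. Optimality of the Exponent

The smallest reference probability measures how close the coordinator comes to forbidding an action. With constant tolerances, Theorem 2 attains accuracy of order $\epsilon$ using probabilities no smaller than order $\epsilon^g$. An informed coordinator cannot do better.

**Theorem 3.** *Let $\nu$ have full support, $\nu\mathcal T_d=\nu$ and $b>0$. There are population-independent rewards of level $b$ and a constant $C$ such that the following holds for all small $\epsilon$ and all $H\ge C\log(1/\epsilon)$. If the optimal response to a reference policy $\rho$ satisfies*

$$\mathrm d_{\rm TV}(\mu_t,\nu)+\delta_t\le\epsilon\qquad\text{for }H-C\log(1/\epsilon)\le t\le H,$$

*then $\min_{t,s,a}\rho_t(a|s)\le C\epsilon^g$.*

*Proof.* We work within the stated time window. There $\mu_t\ge\nu/2$, so

$$1-\pi_t(d(s)|s)\le\epsilon':=2\epsilon/\min_s\nu(s).$$

Let $(w,q)$ attain the maximum in (7), and set $r_t(s,a)=b\,\mathbf 1\{s\notin S^w_t\}$. Then $V_t\ge0$. The identity (11) holds for any reference policy. On $S^w_t$, it gives $V_t\le2\epsilon'(H+1-t)\le1$ for small $\epsilon$.

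Put $\lambda^*=\log(b/(2\epsilon'))$. Suppose that, for some $\lambda\in[0,\lambda^*]$,

$$V_{t+1}\ge\lambda D(i,w)\quad\text{on }S^i_{t+1},\text{ for every }i.\tag{18}$$

Take $s\in S^i_t$ with $i\ne w$. The equation for $D$ gives $\mathcal T_aV_{t+1}(s)\ge\lambda(D(i,w)-1)$ for every $a$. Summing $\rho_t=\pi_te^{V_t-Q_t}$ over actions yields

$$e^{-V_t(s)}=\sum_a\pi_t(a|s)e^{-Q_t(s,a)}\le e^{-b-\lambda D(i,w)}(1+\epsilon'e^\lambda)\le e^{-b/2-\lambda D(i,w)}.$$

So (18) holds one step earlier with $\lambda$ replaced by $\min\{\lambda^*,\lambda+b/(2D^*)\}$, where $D^*=\max\{1,\max D\}$.

At time $H+1$, the bound holds with $\lambda=0$. If $C$ is large, (18) therefore holds with $\lambda^*$ for at least $p$ consecutive times $t$ in the window. At one of them, $q=q_{t,s,a}$ for some $s\in S^w_t$. Then

$$\epsilon'\ge\pi_t(a|s)\ge\rho_t(a|s)\,e^{(g-1)\lambda^*-1}.$$

Hence $\rho_t(a|s)\le e\,\epsilon'(2\epsilon'/b)^{g-1}$. ∎

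### E. Error Bounds for Finite Populations

Now let $N$ agents start independently from $\mu_0$ and choose Markov policies in their own states, as in [1]. The coordinator applies (9) to the empirical flows, issuing $o_t=\eta_t$ if $\zeta^N_{t-p}$ has a zero entry. Each agent maximizes its expected regularized reward under the resulting random $\mu^N$ and $\rho^N$, including its own influence on both.

A common policy is a *stagewise equilibrium* if no agent gains by changing its policy at a single time. Every symmetric Nash equilibrium is one. Stagewise equilibria exist by Kakutani's theorem, because an agent's payoff is continuous and is concave in its policy at each single time.

**Theorem 4.** *Use the law (9) for level $b+1$, with fixed target $\nu$ and $\epsilon_t\equiv\epsilon$. There is $N_0$, independent of $H$, $\mu_0$ and the rewards, such that for $N\ge N_0$ and rewards of level $b$, every stagewise equilibrium satisfies*

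$$\mathbb E\,\mathrm d_{\rm TV}(\mu^N_t,\nu)\le C(e^{-t/C}+\epsilon)+\tfrac12\sqrt{|\mathcal S|/N},\qquad t\le H.$$

*Here $C$ is the constant of Theorem 2 at level $b+1$.*

*Proof.* See the appendix. ∎

## V. Resource Allocation Example

Let agents move deterministically along the edges of a directed graph that satisfies Assumption 1. By Theorem 1, a target is enforceable exactly when its support can be partitioned into directed cycles, on each of which the target is constant.

On a two-way triangle without self-loops, every $\nu$ with $\max_s\nu(s)\le\frac12$ is stationary under some randomized policy. Only four targets are enforceable: the uniform distribution and the three uniform distributions on pairs.

With self-loops at all nodes, every target is enforceable at every temperature. For full support and the rule "stay," $g$ is the least integer such that each edge lies on a cycle of length at most $g$. Holding the population at rest to accuracy $\epsilon$ thus takes reference probabilities of order $\epsilon^2$ on two-way graphs, and of order $\epsilon^{|\mathcal S|}$ on a one-way ring.

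In [1], the coordinator wants certain nodes to be occupied, but it also wants the allocation to reflect the rewards. We model this by a nonempty compact convex set $\mathcal K$ of acceptable distributions, all of full support. Positive lower quotas are one example.

**Theorem 5.** *Suppose $\mathcal T_d=I$ for some decision rule $d$. There is $C$, depending only on $\mathcal T$, $\mathcal K$ and $b$, with the following property. For each $H\ge2$, there is a law under which every equilibrium, for all rewards of level $b$, satisfies*

$$\min_{\alpha\in\mathcal K}\mathrm d_{\rm TV}(\mu_t,\alpha)\le C(e^{-t/C}+H^{-1/2})\qquad(t\le H)$$

*and*

$$\sum_{t,s,a}\zeta_t(s,a)r_t(s,a)\ \ge\ \max_{\alpha\in\mathcal K}\sum_{t,s}\alpha(s)r_t(s,d(s))-C\sqrt H\log H.$$

Both sides of the last inequality use the realized rewards, without the regularization term.

*Proof.* The tracks are the states, so $v_t=V_t$ and $\bar\nu_t=\alpha_t$. Take $\epsilon_t\equiv\epsilon=H^{-1/2}$. For $t\ge t_0$, the coordinator observes $\hat r_t=\tau_t-\ell_t$. By (11),

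$$\hat r_t(s)=r_t(s,d(s))+V_{t+1}(s)-V_t(s).$$

Keep $\alpha_t\in\mathcal K$ fixed until time $t_0$. Afterwards, clip $\hat r_t$ to $[-2\kappa,2\kappa]$ and let $\alpha_{t+1}$ be the Euclidean projection of $\alpha_t+\sigma\hat r_t$ onto $\mathcal K$, where $\sigma=\epsilon/(2\kappa|\mathcal S|)$. Then (8) holds, and Theorem 2 gives the first claim. All times are quiet, so the clipping never acts in equilibrium.

The online gradient bound [15], obtained by telescoping $\|\alpha_t-\alpha\|_2^2$, gives for every $\alpha\in\mathcal K$

$$\sum_{t\ge t_0}\langle\hat r_t,\alpha-\alpha_t\rangle\le\frac1\sigma+\frac\sigma2\sum_{t\ge t_0}\|\hat r_t\|_2^2\le C\sqrt H.$$

By (I5) and (6), $\max V_t-\min V_t\le C\log H$. The vectors $\alpha-\alpha_t$ have sum zero, so summation by parts yields

$$\Big|\sum_{t\ge t_0}\langle V_{t+1}-V_t,\alpha-\alpha_t\rangle\Big|\le C(1+\epsilon H)\log H.$$

Finally, the population's reward at time $t$ differs from $\sum_s\alpha_t(s)r_t(s,d(s))$ by at most $b(\mathrm d_{\rm TV}(\mu_t,\alpha_t)+\delta_t)$. By (17), these differences sum to at most $C\sqrt H$. The first $t_0$ steps contribute at most $bt_0$. ∎

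## VI. Conclusion

A coordinator that controls only the reference policy, and knows only a bound on the rewards, can enforce precisely the stationary distributions of deterministic decision rules. The temperature affects how long this takes but not which targets are possible. For targets of full support, ignorance of the rewards costs only a constant factor in the smallest reference probability.

The results assume known dynamics and no common noise, and in the finite game the agents do not condition on population fluctuations. The impossibility proof uses time-dependent rewards, which the model of [1] allows. Which further targets become enforceable when the rewards are known to be time-invariant remains open.

## Appendix

*Proof of Lemma 1.* By (2), $0\le V_t\le b(H+1)$ and $Q_t\ge0$. Every optimal response therefore satisfies $\pi_t\ge e^{-b(H+1)}\rho_t$.

Choose $c_0,\dots,c_H>0$ recursively. On the compact set of policies with $\pi_j\ge c_j$ for $j<t$, the issued $\rho_t$ has a positive minimum. Let $c_t$ be $e^{-b(H+1)}$ times that minimum. Now map a policy to the optimal response to its own flow and references. This is a continuous map of the nonempty compact convex set $\{\pi:\pi_t\ge c_t\text{ for all }t\}$ into itself. Brouwer's theorem gives a fixed point. ∎

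*Proof of Lemma 3.* Consider the rule that agrees with $d$ on $\mathcal S_0$ and elsewhere reduces the graph distance to $\mathcal S_0$ with positive probability. A string of $t_0$ copies of it starts in every period. The time to enter $\mathcal S_0$ therefore has geometric tails, uniformly in the starting state and time.

Inside $\mathcal S_0$, the matrix $\mathcal T_d$ permutes the cyclic subclasses and preserves $\nu$. This and the Markov property give (4). The restriction of $\mathcal T_d^{p_0}$ to each subclass is irreducible and aperiodic, so its powers converge geometrically. Conditioning on entry into $\mathcal S_0$ within $k/2$ steps gives (5).

For connectivity, Assumption 1 provides a path of length $t_0$ from $S^i_0$ to $S^j_{t_0}$. Consider consecutive visits of this path to $\mathcal S_0$, at times $k<l$, on tracks $i'$ and $j'$. If the action $a_k$ at time $k$ is $d(s_k)$, then $i'=j'$. Otherwise choose $t\equiv k\pmod{p_0}$ such that $d_{t+1},d_{t+2},\dots$ prescribe the actions of the intervening excursion. Then $q_{t,s_k,a_k}\in\mathcal Q_{i'}$ gives positive mass to $j'$. Chaining these edges connects $i$ to $j$. ∎

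*Proof of Lemma 4.* If $f\le v$ and $X(f,\lambda)=0$, then $f(i)\le q\cdot v+\lambda(i)$ for all $q\in\mathcal Q_i$. Thus

$$X_i(v,\lambda)\le v(i)-f(i).$$

This gives $X\le\Phi$. It also gives (c), because a minimizer $f$ for $v$ still satisfies $f\le v-z$.

Hoffman's theorem [16] states that, for each matrix $A$, there is a constant $C_A$ such that

$$\mathrm{dist}_\infty\big(v,\{f:Af\le c\}\big)\le C_A\|(Av-c)_+\|_\infty$$

for all $v$ and all $c$ for which the set is nonempty. The system $X(f,\lambda)=0$ has this form, with a matrix independent of $\lambda$, and $f=0$ solves it. So some solution lies within $C_AX(v,\lambda)$ of $v$. Subtracting that number from all of its coordinates gives a solution below $v$. This proves (a) with $C_1=\max\{1,2nC_A\}$.

For (b), let $f$ be a minimizer for $(v,\lambda)$. Then

$$\Phi(v+e,\lambda')\le\Phi(v,\lambda)+\Phi(f+e,\lambda'),$$

and $X(f+e,\lambda')\le2\|e\|_\infty+\|(\lambda-\lambda')_+\|_\infty$. Apply (a). ∎

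*Proof of Lemma 5.* Let $e_t=m_t-\alpha_t$. This vector has sum zero and positive part $x_t$. Put $\Delta_t=\|x_t\|_1$. By (10),

$$\delta_t\le|\mathcal A|M\gamma(\Delta_t+\epsilon_t),\qquad\pi_t(d_t(s)|s)\ge\tfrac12.\tag{19}$$

Since $\|\mu_{j+1}-\mu_jP_j\|_1\le2\delta_j$, equations (4) and (5) give

$$\Big\|\mu_t-\sum_im^i_t\nu^i_t\Big\|_1\le C_0\theta^t+2C_0\sum_{j<t}\theta^{t-j-1}\delta_j.\tag{20}$$

By the choice of $\gamma$, the last term is at most $\underline\alpha\,\underline\nu/4$. Hence there is $t_1=O(1)$ such that, for $t\ge t_1$, we have $\mu_t\ge\underline\alpha\,\underline\nu/2$ on $S^i_t$ whenever $x^i_t>0$.

Define stochastic matrices $A_t$ as follows. At passive times, $A_t=I$. At active times, if $x^i_t>0$, put

$$A_t(i,j)=\frac1{x^i_t+\epsilon_t}\sum_{s\in S^i_t}\sum_{a\ne d(s)}\zeta_t(s,a)q_{t,s,a}(j)\qquad(j\ne i),$$

and place the remaining mass, which is at least $\frac12$, on the diagonal. If $x^i_t=0$, let row $i$ be uniform. By (8), (10) and (16),

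$$e_{t+1}=\Psi_t(e_t)+O(\epsilon_t),\qquad\Psi_t(e)=e_+A_t-e_-.$$

Each $\Psi_t$ is nonexpansive in $\ell_1$.

By the lower bound in (10), there is $\chi\in(0,1/n]$, with $1/\chi=e^{O(1+b)}$, that has two properties. All diagonal entries of $A_t$ are at least $\chi$. At active times $t\ge t_1$, $A_t(i,j)\ge\chi$ whenever some move available from $S^i_t$ reaches $j$. Every edge of the track graph is available at some active time within any $J$ consecutive steps. So all entries of $A_t\cdots A_{t+nJ-1}$ are at least $\chi^{nJ}$ for $t\ge t_1$.

Run the unperturbed recursion $\tilde e_{j+1}=\Psi_j(\tilde e_j)$ for $nJ$ steps from $\tilde e_t=e_t$, keeping these matrices fixed. With $k_j=\min\{(\tilde e_j)_+A_j,(\tilde e_j)_-\}$ taken coordinatewise,

$$(\tilde e_{j+1})_+=(\tilde e_j)_+A_j-k_j,\qquad(\tilde e_{j+1})_-=(\tilde e_j)_--k_j.$$

Let $k=\sum_j\|k_j\|_1$ be the total mass cancelled. Choose a track $w$ whose initial deficit is at least $\Delta_t/n$. Either $k\ge\Delta_t/n$, or $w$ still has a deficit at the end. In the second case its final excess is zero, but that excess is also at least $\chi^{nJ}\Delta_t-k$. In both cases $k\ge\chi^{nJ}\Delta_t$. Nonexpansiveness now gives

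$$\Delta_{t+nJ}\le(1-\chi^{nJ})\Delta_t+O(\epsilon_t).$$

Iterating, we obtain

$$\Delta_t\le C\Big(e^{-t/C}+\sum_{j\le t}e^{-(t-j)/C}\epsilon_j\Big),\qquad C=e^{O(1+b)}.$$

By (19) and (20), a bound of the same form holds for $\mathrm d_{\rm TV}(\mu_t,\bar\nu_t)+\delta_t$. Splitting the sum at $\lfloor t/2\rfloor$ proves (17). ∎

*Proof of Theorem 4.* We show that a stagewise equilibrium $\pi$ is an exact mean-field equilibrium for slightly different rewards. Let $\mu,\zeta$ be its deterministic flows, and let $\rho$ be the output of the law on them. Let $\rho_{\min}>0$ be the uniform lower bound on the law's output.

The agents' trajectories are independent. Condition on the trajectory of agent 1. The expectation of $\beta\mathcal R_t(s_t,a_t,\mu^N_t)$ is then a function $\bar r_t(s_t,a_t)\in[0,b]$. The expectation of $\log\rho^N_t(a_t|s_t)$ is $\log\rho_t(a_t|s_t)+\xi_t$, where $\xi_t$ depends only on $(s_{t-p},a_{t-p},s_t,a_t)$ and vanishes at passive times. Put $\xi_t=0$ for $t>H$, and let $\bar\xi=\max_t\|\xi_t\|_\infty$. Define

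$$U_t(s)=\mathbb E\Big[\sum_{j=t}^H\Big(\bar r_j-\log\frac{\pi_j}{\rho_j}\Big)+\sum_{j\ge t+p}\xi_j\ \Big|\ s_t=s\Big],$$

$$\varphi_t(s,a)=\mathbb E\Big[\sum_{j=t}^{t+p}\xi_j\ \Big|\ s_t=s,\ a_t=a\Big].$$

Where $\mu_t(s)>0$, optimality at time $t$ gives

$$\pi_t(a|s)=\rho_t(a|s)\exp\big(\bar r_t(s,a)+\varphi_t(s,a)+\mathcal T_aU_{t+1}(s)-Z_t(s)\big),$$

with a normalizer $Z_t(s)$. In particular $\pi$ is positive there, so the remaining pairs $(t,s)$ cannot be reached by any policy. At those pairs, redefine $\pi$ backward in time by the same formula with $\varphi_t=0$. This changes no flow and no value at a reachable pair.

Averaging the logarithm of the formula under $\pi_t$ gives $|Z_t-U_t|\le p\bar\xi$. Thus $(\pi,\mu,\rho)$ satisfies (2) with value $U$ and rewards

$$r'_t=\bar r_t+\varphi_t+U_t-Z_t,\qquad|r'_t-\bar r_t|\le(2p+1)\bar\xi.$$

It remains to bound $\bar\xi$. The constants below may depend on the law and the dynamics, but not on $N$, $H$, $\mu_0$ or the rewards.

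Trivially $\bar\xi\le\log(1/\rho_{\min})$, so $|r'_t|\le b'$ for a constant $b'$. By (2),

$$\max U_t\le\max U_{t+1}+b',\qquad U_t\ge\bar{\mathcal T}U_{t+1}-b'-\log(1/\rho_{\min}).$$

Write $\mathrm{sp}\,U=\max U-\min U$. Assumption 1 gives

$$\mathrm{sp}\,U_t\le(1-c)\,\mathrm{sp}\,U_{t+t_0}+C'$$

for some $c>0$, so the spans are uniformly bounded. Hence $\pi$ is uniformly bounded below, and so is $\zeta_t$ for $t\ge t_0$.

The logarithm of the law's output is bounded, and it is uniformly Lipschitz near such flows. Whatever agent 1 does, the empirical flows at each time are within $C'/\sqrt N$ of the deterministic ones in expectation. Therefore $\bar\xi\le C''/\sqrt N$.

For $N\ge N_0$, the shifted rewards $r'+\frac12$ lie in $[0,b+1]$, so Theorem 2 applies to $\mu$. Finally, the variance calculation of [1, Lemma 5] gives $\mathbb E\,\mathrm d_{\rm TV}(\mu^N_t,\mu_t)\le\frac12\sqrt{|\mathcal S|/N}$. ∎
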